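# Counting the Time Scales of Heterogeneous Autoregressive Models with Low-Rank Calendar Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multilinear low-rank heterogeneous autoregressive model arranges $SQ$ lags into $S$ calendar cycles of $Q\ge2$ days and restricts the ranks of the resulting array. This paper asks how many time scales such a model can have. We count its positive characteristic roots and, more generally, its slow roots, whose periods exceed two cycles. Descartes' rule of signs allows $SQ$ positive roots. For one asset and rank $r\le\min(S,Q-1)$, we prove that the maximum of either count lies between $d$ and $d+r^2(Q-r)-r$, where $d=r(S+Q-r)$ is the number of free parameters. At rank one, the maximum number of slow roots is exactly $S+Q-1+\min(S-1,Q-2)$. For fixed Tucker ranks and any number of assets, both maxima are of order $S+Q$, and the root frequencies are uniformly distributed up to a counting error of at most that order. For one asset and fixed rank, stationarity alone bounds the logarithm of the largest gain of the autoregressive filter by a multiple of $S+Q$. The linear bound on positive roots extends to any fixed number of calendar directions, again with fixed ranks.

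*Key words and phrases:* Calendar effect, Casorati determinant, Characteristic root, Descartes' rule of signs, Heterogeneous autoregressive model, Tucker decomposition.

## 1. Introduction

Shocks to financial volatility fade at many different speeds. Superposing components with different decay rates is a classical way to generate long memory (Granger, 1980), and a few well-separated rates can already imitate it (LeBaron, 2001). The heterogeneous autoregressive (HAR) model of Corsi (2009) turns this idea into a regression on daily, weekly and monthly averages. Later work lets the data choose the averaging windows (Baranowski et al., 2024), or the lag weights themselves through a low-rank coefficient tensor (Wang et al., 2022).

Yuan et al. (in press) go one step further with the multilinear low-rank fourth-order tensor HAR (MLR-FT-HAR) model. They split $SQ$ lags into $S$ calendar cycles of $Q$ days and impose low rank in both temporal directions. The number of temporal parameters then grows like $S+Q$, although all $SQ$ lag coefficients may be nonzero.

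How many decay rates can such a cascade carry? Three answers are plausible.

- It could be the rank, since a classical HAR model with three components has at most three positive characteristic roots.
- It could be the number of parameters.
- It could be the number of lags, since even a rank-one array can change sign at every lag.

To our knowledge, the question has not been studied.

This paper shows that, for fixed ranks, the number of temporal parameters gives the correct order. For one asset and rank $r\le\min(S,Q-1)$, Theorem 1 determines the maximum up to an additive term that does not depend on $S$, and always within a factor $r+1$. The bound also covers roots whose periods exceed two calendar cycles, and Theorem 2 finds the exact maximum number of these at rank one. Theorem 3 gives a bound that does not depend on the number of assets. Theorem 4 shows that the roots are spread evenly over all frequencies. For one stationary asset, it also bounds a dependence measure used in the estimation theory of the model. Theorem 5 treats positive roots with more than two temporal directions.

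The difficulty is already present at rank one, where the characteristic polynomial is $1-U(z^Q)V(z)$. Koiran et al. (2015) ask whether $fg+1$ has $O(t)$ real zeros when $f$ and $g$ have $t$ monomials each. Descartes' rule gives $O(t^2)$, and Jindal et al. (2019) record that no subquadratic bound was known. The Wronskian bounds of Koiran et al. (2015, Theorems 12 and 13) do not improve on $SQ$ in our setting. The broader real $\tau$-conjecture, which allows a growing number of factors, has recently been refuted (arXiv:2612.49731). Theorem 5 gives the linear bound for $fg+1$ whenever the exponents of $f$ and those of $g$ each form an arithmetic progression. We do not settle the case of arbitrary exponents.

Our proofs combine two classical devices. The first is Petrov's (1988) method of counting zeros in a domain through the imaginary part on its boundary; see also Roitman and Yakovenko (1996). For sums $\sum_l U_l(w)f_l(w)$ it gives bounds that are linear in the degrees of the $U_l$, with a large additive term depending on a differential system solved by the $f_l$ (Binyamini and Dor, 2011). Here $f_l(w)=V_l(w^{1/Q})$, and we need that term to be linear in $Q$. The second device is the elimination scheme of Voorhoeve and van der Poorten (1975). We replace their Wronskians by Casorati determinants, known in coding theory as folded Wronskians (Guruswami and Kopparty, 2016). Our determinants use rotation by the calendar frequency $2\pi/Q$, so all calendar loadings behave as constants.

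Section 2 defines the time scales of the model. Section 3 states the results, and Section 4 evaluates them for a monthly calendar. Section 5 discusses what remains open. All proofs are in the Supplementary Material that follows it.

We assume $S\ge1$ and $Q\ge2$ throughout, and write $\mathrm i$ for the imaginary unit. For a nonzero polynomial $g$, let $\operatorname{ord}g$ be its lowest exponent, so that $\delta(g)=\deg g-\operatorname{ord}g$ is the number of its nonzero zeros. Let $Z(g)$ be the number of its zeros in $(0,\infty)$, and $L(g)$ the number in the open sector $\{z\ne0:|\arg z|<\pi/Q\}$. Zeros are counted with multiplicity, and we set $Z(0)=0$.

## 2. Time scales of low-rank HAR models

### 2.1 The model and its characteristic polynomial

For $\mathbf y_n\in\mathbb R^N$, the MLR-FT-HAR model is

$$\mathbf y_n=\sum_{s=1}^S\sum_{q=1}^Q\mathbf A_q^{(s)}\mathbf y_{n-(s-1)Q-q}+\boldsymbol\varepsilon_n. \tag{2.1}$$

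The coefficients form an $N\times N\times S\times Q$ tensor with Tucker ranks at most $(r_1,r_2,r_3,r_4)$. Put

$$\mathbf A(z)=\sum_{s,q}\mathbf A_q^{(s)}z^{(s-1)Q+q},\qquad \chi(z)=\det\{\mathbf I_N-\mathbf A(z)\}.$$

The zeros of $\chi$ are the characteristic roots. We call the model, or $\chi$, *stationary* if there is no root with $|z|\le1$.

When $N=1$, the coefficients form an $S\times Q$ matrix. This matrix has rank at most $r$ exactly when $\chi$ has the form

$$p(z)=1-\sum_{l=1}^rU_l(z^Q)V_l(z),\qquad \deg U_l\le S-1,\quad V_l\in\operatorname{span}\{z,\dots,z^Q\}, \tag{2.2}$$

with real $U_l$ and $V_l$. Denote this class by $\mathcal P(r,S,Q)$. For $r\le\min(S,Q)$, it has $d=r(S+Q-r)$ free parameters.

### 2.2 Positive and slow roots

The impulse responses are defined by $\sum_{h\ge0}\boldsymbol\Psi_hz^h=\{\mathbf I_N-\mathbf A(z)\}^{-1}$. For large $h$, they are sums of terms $z_j^{-h}$ times polynomials in $h$, where $z_j$ runs over the characteristic roots.

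In a stationary model, a positive root gives a monotone exponential mode with half-life $\log2/\log z_j$. A root with $|\arg z_j|<\pi/Q$ gives a mode that is either monotone or oscillates with a period longer than $2Q$ days. We call such a root *slow*. Thus $Z(\chi)\le L(\chi)$ count the time scales in a narrow and a wide sense.

**Remark 1.** If $p$ belongs to a univariate HAR model with $K$ averaging windows, then $(1-z)p(z)$ has at most $K+2$ monomials. Descartes' rule gives $Z(p)\le K$. At the other extreme, the third-order tensor HAR model of Yuan et al. (in press) contains every univariate autoregression of order $SQ$ already at ranks $(1,1,1)$. It can therefore have $SQ$ positive roots.

**Remark 2.** Consider the multiplicative seasonal polynomial $\phi(z)\Phi(z^Q)$ of Box and Jenkins (1970), with $\phi(0)=\Phi(0)=1$, $\deg\phi\le Q$ and $\deg\Phi\le S-1$. It lies in $\mathcal P(2,S,Q)$, because $1-\phi\Phi=\Phi\cdot(1-\phi)+\{(1-\Phi)/z^Q\}\cdot z^Q$. Hence a stationary model of rank at most two can have any $S+Q-1$ prescribed half-lives. Its roots are easy to count because it factorizes, whereas (2.2) in general does not.

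## 3. Theoretical properties

### 3.1 One asset

**Theorem 1.** *Let $1\le r\le\min(S,Q-1)$ and $d=r(S+Q-r)$.*

*(i) Every $p\in\mathcal P(r,S,Q)$ satisfies*

$$Z(p)\le L(p)\le d+r^2(Q-r)-r .$$

*(ii) Some stationary $p\in\mathcal P(r,S,Q)$ has at least $d$ simple positive zeros.*

Part (i) needs no stationarity and no condition on the sizes or signs of the coefficients. Its right side is less than $(r+1)d$, and equals $d\{1+o(1)\}$ when $S/(rQ)\to\infty$. Since multiplicities are counted, it also bounds the order of a unit root at $z=1$.

For larger $r$, the trivial bound $L(p)\le SQ$ applies. Hence, for every $r\ge1$,

$$L(p)\le B(r,S,Q):=rS+r(r+1)Q\qquad\text{for all }p\in\mathcal P(r,S,Q). \tag{3.1}$$

At rank one, the slow roots can be counted exactly.

**Theorem 2.** *For all $S\ge1$ and $Q\ge2$,*

$$\max_{p\in\mathcal P(1,S,Q)}L(p)=S+Q-1+\min(S-1,Q-2),$$

*and the maximum is attained by a stationary model.*

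In particular, Theorem 1(i) is exact for slow roots when $r=1$ and $S\ge Q-1$. Moreover, the slow roots can outnumber the $S+Q-1$ parameters whenever $S\ge2$ and $Q\ge3$. The parameter count therefore gives the right order but not the exact value.

### 3.2 Many assets

**Theorem 3.** *Let $\rho=\min(r_1,r_2)$, $r=\min(r_3,r_4)$ and $R=r\binom{\rho+r}{r+1}$.*

*(i) For every $N$, model (2.1) has $\chi\in\mathcal P(R,\rho S,Q)$. Consequently,*

$$Z(\chi)\le L(\chi)\le\rho RS+R(R+1)Q.$$

*(ii) If $N\ge\rho$ and $r\le\min(S,Q-1)$, then some stationary model (2.1) has at least $\rho r(S+Q-r)$ distinct positive roots.*

For fixed Tucker ranks, the largest number of time scales is thus of order $S+Q$, however many assets are included.

The root bound also yields an identification result. For a discount factor $\beta\in(0,1]$, call $\sum_h\beta^h\boldsymbol\Psi_h$ the discounted response.

**Corollary 1.** *Consider two stationary models (2.1) with the same $N$, $S$ and $Q$, each with $\min(r_3,r_4)\le r$. If their discounted responses agree at more than $B(2r,S,Q)$ distinct discount factors, then their coefficients are equal.*

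The discount factors may be chosen arbitrarily. Without the temporal rank restriction, $SQ-1$ of them never suffice.

### 3.3 Root frequencies and the dependence measure

The error bounds of Yuan et al. (in press) involve the dependence measure $\mu_{\max}$ of Basu and Michailidis (2015). For one asset, it is $\mu_{\max}=\max_{|z|=1}|p(z)|^2$.

**Theorem 4.** *Let $p\in\mathcal P(r,S,Q)$.*

*(i) For $\alpha<\beta\le\alpha+2\pi$, the number of zeros of $p$ with argument in $(\alpha,\beta)$ differs from $(\beta-\alpha)\deg p/(2\pi)$ by at most $B(2r,S,Q)$.*

*(ii) If $p$ is stationary, then $\log\mu_{\max}\le C(r^2S+r^3Q)$ for an absolute constant $C$.*

By Theorem 3, part (i) also holds for $\chi$, with the bound $B(2R,\rho S,Q)$. At fixed ranks, a model that has no roots in a frequency band of width $\Delta$ has only $O\{(S+Q)/\Delta\}$ roots in total.

**Remark 3.** Roots of long fitted autoregressions can equidistribute because of estimation noise (Onatski and Uhlig, 2012). Part (i) instead holds for every member of the model class. Unlike the bound of Erdős and Turán (1950), it does not involve the sizes of the coefficients. Its deduction from a bound on real zeros follows Hayman (1972) and Hrubeš (2013).

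**Remark 4.** For fixed $r$, the order $S+Q$ in part (ii) is sharp. The polynomials $(1-\lambda z)^Q$ and $(1-\lambda z^Q)^S$ lie in $\mathcal P(1,S,Q)$. As $\lambda\uparrow1$, their values of $\log\mu_{\max}$ tend to $Q\log4$ and $S\log4$. Without the rank restriction, $(1-\lambda z)^{SQ}$ gives $SQ\log4$. Dobrowolski and Smyth (2017) obtained an analogous bound in terms of the number of monomials, which here can be $SQ+1$.

### 3.4 Several calendar directions

Let $\mathcal S(r,k,D)$ be the set of polynomials

$$p(z)=\sum_{l=1}^r\prod_{j=1}^kf_{lj}(z^{Q_j}),$$

where the $f_{lj}$ are real polynomials of degree at most $D$ and $Q_1,\dots,Q_k$ are any positive integers. The periods need not be nested; for example, $(1,5,22)$ is allowed.

**Theorem 5.** *For all positive integers $r$, $k$ and $D$, every nonzero $p\in\mathcal S(r,k,D)$ satisfies $Z(p)\le c(r,k)D$, where*

$$c(r,1)=1,\qquad c(r,k)=r^2\{2c(2^{k-1}r!,\,k-1)+k+1\}.$$

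The constants grow very quickly, but they depend neither on $D$ nor on the periods. The order $D$ is sharp, since a single product can have $kD$ positive zeros. Descartes' rule gives order $D^k$.

**Remark 5.** Suppose that $D^k$ lags are arranged in $k$ temporal directions of length $D$, with $k$ and the Tucker ranks fixed. Then $\mathbf A(z)$ is a combination, with matrix coefficients, of a fixed number of products $\prod_jf_j(z^{D^{j-1}})$. The determinant $\chi$ is a polynomial of degree at most $\min(r_1,r_2)$ in these products. Theorem 5 therefore gives $Z(\chi)=O(D)$, uniformly in $N$.

**Remark 6.** Suppose that the exponents of $f$ and of $g$ form arithmetic progressions of length $t$. Then $fg+1=z^af_1(z^{Q_1})g_1(z^{Q_2})+1$ lies in $\mathcal S(2,3,t)$. Applying Theorem 5 at $z$ and at $-z$ gives $O(t)$ real zeros.

## 4. Numerical illustration

Table 1 evaluates Theorems 1 and 2 for one asset and $Q=22$. Each entry is a range containing both the largest number of positive roots and the largest number of slow roots. For $r=1$, the right endpoint is the exact maximum number of slow roots.

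Table 1: Bounds on the largest number of time scales when $Q=22$.

| $S$ | Lags | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| 3 | 66 | 24–26 | 46–66 | 66 |
| 12 | 264 | 33–44 | 64–142 | 93–261 |
| 60 | 1320 | 81–101 | 160–238 | 237–405 |

For $S=3$, the value used in the empirical study of Yuan et al. (in press), our bounds improve on the number of lags only at rank one. With five years of lags, a rank-two model has at most 238 slow roots out of a possible 1320.

## 5. Conclusion and discussion

At fixed ranks, a calendar cascade can carry a number of time scales of order $S+Q$, and no more. This exceeds what a classical HAR model offers, but is far below the number of lags when both $S$ and $Q$ are large. The remaining roots oscillate, and the root frequencies are nearly uniform.

Three questions remain. First, we have not found the exact maximum number of positive roots. We conjecture that it equals $d$ for one asset, although Theorem 2 shows that the corresponding statement for slow roots is false. Second, we do not know whether the term $r^2Q$ in Theorem 1 can be reduced to order $rQ$. Third, the constants in Theorems 3 and 5 are probably far from optimal.

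## Supplementary Material

### S1. Auxiliary lemmas

Let $\omega=e^{\mathrm i\pi/Q}$. Let $\sigma$ be the odd $2\pi$-periodic function with $\sigma(0)=0$ and $\sigma(u)=1-u/\pi$ for $0<u<2\pi$. For a nonzero complex polynomial $g$ whose nonzero zeros have arguments $\psi_j$, put

$$w_\theta(g)=\sum_j\sigma(\psi_j-\theta).$$

For $0<\beta-\alpha<2\pi$, let $n(g;\alpha,\beta)$ count the nonzero zeros with argument in $[\alpha,\beta]$, giving weight $1/2$ to those on the two boundary rays. Write $n(g)=n(g;-\pi/Q,\pi/Q)$. Then

$$Z(g)\le L(g)\le n(g)\le\delta(g).$$

The first lemma is the argument principle, in a form that allows zeros on the boundary.

**Lemma 1.** *Let $g$ be a nonzero complex polynomial.*

*(a) For each $\theta$, there is a continuous real function $\varphi_g$ on $[0,\infty]$ such that $g(xe^{\mathrm i\theta})e^{-\mathrm i\pi\varphi_g(x)}$ is real for $0<x<\infty$, and $\varphi_g(\infty)-\varphi_g(0)=w_\theta(g)$. If $g$ is real, then*

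$$\varphi_g(0)\in\frac\theta\pi\operatorname{ord}g+\mathbb Z,\qquad \varphi_g(\infty)\in\frac\theta\pi\deg g+\mathbb Z.$$

*(b) We have*

$$n(g;\alpha,\beta)=\frac{\beta-\alpha}{2\pi}\delta(g)+\frac{w_\alpha(g)-w_\beta(g)}2.$$

*In particular, if $g$ is real, then $n(g)=\delta(g)/Q-w_{\pi/Q}(g)$.*

*Proof.* (a) Factor $g$. Up to a constant, a zero $te^{\mathrm i\psi}$ with $t>0$ contributes the factor $x-te^{\mathrm iu}$, where $u=\psi-\theta$ is taken in $[0,2\pi)$. If $u=0$, the factor is real, and we assign it the constant phase zero. Otherwise, its principal argument moves continuously from $u-\pi$ to $0$, a change of $\pi\sigma(u)$.

Add these phases, include the constant phase of the remaining monomial factor, and divide by $\pi$. This defines $\varphi_g$. For real $g$, the endpoint values follow on dividing by $x^{\operatorname{ord}g}$ or $x^{\deg g}$ and passing to the limit.

(b) The quantity $(\beta-\alpha)/(2\pi)+\{\sigma(\psi-\alpha)-\sigma(\psi-\beta)\}/2$ equals $1$ for $\psi$ inside the interval, $1/2$ at its endpoints and $0$ outside. Sum over the zeros. For real $g$, conjugate symmetry gives $w_{-\theta}(g)=-w_\theta(g)$. ∎

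For real polynomials $g_1,\dots,g_m$, define the alternating multilinear expression

$$\mathcal C(g_1,\dots,g_m)(z)=\mathrm i^{-m(m-1)/2}\det\big[g_l(\omega^{2j-m-1}z)\big]_{l,j=1}^m,$$

with value $1$ when $m=0$. For real $x$,

$$\mathcal C(g,f)(x)=2\operatorname{Im}\{f(\omega x)\overline{g(\omega x)}\}. \tag{S.1}$$

**Lemma 2.** *Let $G=(g_1,\dots,g_m)$ be a list of real polynomials, and let $f,g,U$ be real polynomials.*

*(a) The polynomial $\mathcal C(G)$ is real.*

*(b) $\mathcal C\big(G,U(z^Q)g\big)=U\big((-1)^mz^Q\big)\,\mathcal C(G,g)$.*

*(c) $\mathcal C\big(\mathcal C(G,f),\mathcal C(G,g)\big)=\mathcal C(G)\,\mathcal C(G,f,g)$.*

*(d) $\mathcal C(z^{e_1},\dots,z^{e_m})$ is a multiple of $z^{e_1+\dots+e_m}$, and it is nonzero exactly when the $e_l$ are distinct modulo $Q$. Hence, for nonzero $g_l$, all exponents of $\mathcal C(G)$ lie between $\sum_l\operatorname{ord}g_l$ and $\sum_l\deg g_l$. The lower value occurs if the orders are distinct modulo $Q$, and the upper value occurs if the degrees are.*

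*Proof.* (a) Conjugating the coefficients reverses the columns. This multiplies the determinant by $(-1)^{m(m-1)/2}$, and the prefactor changes by the same sign.

(b) Every entry of the last row has the factor $U\{(\omega^{2j-m-2}z)^Q\}=U\{(-1)^mz^Q\}$.

(c) Apply the Desnanot–Jacobi identity to the last two rows and the first and last columns of the matrix defining $\mathcal C(G,f,g)$. Deleting one of these rows and the first column gives a determinant of size $m+1$ evaluated at $\omega z$. Deleting the last column instead gives it at $\omega^{-1}z$. Deleting both rows and both columns gives the determinant for $G$ at $z$. The powers of $\mathrm i$ agree because $\binom{m+2}2+\binom m2=2\binom{m+1}2+1$.

(d) Up to a nonzero factor, the coefficient is the Vandermonde determinant of the numbers $\omega^{2e_l}$. The rest follows by multilinearity. ∎

The next lemma plays the role of Rolle's theorem.

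**Lemma 3.** *Let $f$ and $g$ be nonzero real polynomials, and put $E=\deg f-\deg g$ and $e=\operatorname{ord}f-\operatorname{ord}g$. Then*

$$n(f)\le n(g)+Z\big(\mathcal C(g,f)\big)+1+\lfloor E/Q\rfloor-\lceil e/Q\rceil .$$

*Proof.* Take $\theta=\pi/Q$ in Lemma 1 and set $\varphi=\varphi_f-\varphi_g$. There are integers $m_0$ and $m_1$ with $\varphi(0)=e/Q+m_0$ and $\varphi(\infty)=E/Q+m_1$. By Lemma 1(b),

$$n(f)-n(g)=(E-e)/Q-\{\varphi(\infty)-\varphi(0)\}=m_0-m_1.$$

It therefore suffices to show that

$$\lceil\varphi(0)\rceil-\lfloor\varphi(\infty)\rfloor-1\le Z\big(\mathcal C(g,f)\big). \tag{S.2}$$

By (S.1), $\mathcal C(g,f)(x)$ equals $\sin\pi\varphi(x)$ times a real function with finitely many zeros. If $\mathcal C(g,f)$ vanishes identically, then $\varphi$ is a constant integer and the left side of (S.2) is $-1$. Otherwise, each integer $j$ with $\varphi(\infty)<j<\varphi(0)$ is attained by $\varphi$ at some $x>0$. These points are distinct zeros of $\mathcal C(g,f)$, which proves (S.2). ∎

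**Lemma 4.** *Let $g$ be a nonzero complex polynomial, fix $\theta$, and let $K\ge0$ be an integer. Suppose that the real polynomial $g_\gamma(x)=\operatorname{Im}\{e^{-\mathrm i\pi\gamma}g(xe^{\mathrm i\theta})\}$ satisfies $Z(g_\gamma)\le K$ for every real $\gamma\notin\mathbb Z$. Then the range of $\varphi_g$ has length at most $K$. In particular, $|w_\theta(g)|\le K$.*

*Proof.* Otherwise, for some $\gamma\notin\mathbb Z$, the function $\varphi_g$ takes $K+1$ values in $\gamma+\mathbb Z$ on $(0,\infty)$. Now $g_\gamma$ equals $\sin\pi(\varphi_g-\gamma)$ times a real function with finitely many zeros, so it has $K+1$ positive zeros. It is not identically zero, because $\varphi_g$ is not constant. This is a contradiction. ∎

We also use three elementary facts.

**(P1)** By Hurwitz's theorem, a sufficiently small perturbation of a nonzero polynomial cannot decrease $L$. Under small real perturbations of a real polynomial, simple positive zeros stay simple and positive.

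**(P2)** Let $f$ and $h$ be nonzero real polynomials with $\deg h>\deg f$. For suitable arbitrarily small $\epsilon$, the polynomial $f+\epsilon h$ has a simple positive zero in addition to the zeros close to those of $f$. To see this, let $c_f,c_h$ be the leading coefficients, $j=\deg h-\deg f$ and $\epsilon=-(c_f/c_h)t^{-j}$. As $t\to\infty$,

$$\frac{(f+\epsilon h)(tz)}{c_ft^{\deg f}}\to z^{\deg f}(1-z^j),$$

and the limit has a simple zero at $1$.

**(P3)** If $p\in\mathcal P(r,S,Q)$ and $c>0$, then $p(cz)\in\mathcal P(r,S,Q)$. Its zeros have the same arguments and multiplicities as those of $p$, and it is stationary for small $c$.

### S2. Proof of Theorem 1

(i) By (P1), we may assume that all $r\times r$ minors of the $r\times Q$ coefficient matrix of $V_1,\dots,V_r$ are nonzero. Then a nonzero element of their span has at most $r-1$ vanishing coefficients among those of $z,\dots,z^Q$.

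For each $l$, choose a nonzero element whose first $l-1$ and last $r-l$ coefficients vanish. Its other coefficients are nonzero, so these $r$ elements form a basis. Rewriting (2.2) in this basis, we may assume that

$$\operatorname{ord}V_l=l,\qquad \deg V_l=Q-r+l\qquad(1\le l\le r).$$

For $0\le m\le r$, put

$$W_m=\mathcal C(V_1,\dots,V_m),\qquad F_m=\mathcal C(V_1,\dots,V_m,p).$$

Thus $W_0=1$ and $F_0=p$. Since $\operatorname{ord}p=0$ and $r<Q$, Lemma 2(d) shows that all these polynomials are nonzero, with

$$\operatorname{ord}F_m=\operatorname{ord}W_m=\frac{m(m+1)}2,\qquad\delta(W_m)=m(Q-r),\qquad\deg F_m\le\deg W_m+SQ.$$

For $m<r$, Lemma 2(c) gives $\mathcal C(W_{m+1},F_m)=W_mF_{m+1}$. Apply Lemma 3 with $f=F_m$ and $g=W_{m+1}$. Here $e=-(m+1)\in(-Q,0)$, so $\lceil e/Q\rceil=0$. Also $E\le SQ-\deg V_{m+1}<SQ$, so $\lfloor E/Q\rfloor\le S-1$. Hence

$$\begin{aligned}n(F_m)&\le n(W_{m+1})+Z(W_m)+Z(F_{m+1})+S\\&\le(2m+1)(Q-r)+S+Z(F_{m+1}).\end{aligned}$$

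Using $Z(F_{m+1})\le n(F_{m+1})$ and summing over $m=0,\dots,r-1$, we obtain

$$L(p)\le n(F_0)\le r^2(Q-r)+rS+Z(F_r). \tag{S.3}$$

By Lemma 2(b) and alternation, each term $U_l(z^Q)V_l(z)$ of $p$ contributes zero to $F_r$. Therefore $F_r=\mathcal C(V_1,\dots,V_r,1)$, which does not involve the calendar loadings.

Expand the $V_l$ into monomials. By Lemma 2(d), a nonzero term must use $r$ distinct exponents from $\{1,\dots,Q-1\}$. Thus $\deg F_r\le rQ-r(r+1)/2$, and

$$Z(F_r)\le\delta(F_r)\le r(Q-r-1).$$

Substitution in (S.3) gives $L(p)\le d+r^2(Q-r)-r$.

(ii) Choose a polynomial of degree $rQ$ with constant term $1$ and $rQ$ simple positive zeros. Write it as $1-\sum_{l=1}^rz^{(l-1)Q}V_l(z)$ with $V_l\in\operatorname{span}\{z,\dots,z^Q\}$. By (P1), we may assume that the last $r$ columns of the coefficient matrix of the $V_l$ are independent. Their span then contains a polynomial $\widetilde V_l$ of degree exactly $Q-r+l$, for each $1\le l\le r$.

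The $r(S-r)$ polynomials $z^{sQ}\widetilde V_l(z)$, with $r\le s\le S-1$ and $1\le l\le r$, have distinct degrees exceeding $rQ$. Add small multiples of them one at a time, in order of increasing degree. The result stays in $\mathcal P(r,S,Q)$. By (P1) and (P2), each step keeps the earlier simple positive zeros and creates another. This gives $rQ+r(S-r)=d$ such zeros, and (P3) makes the model stationary. ∎

### S3. Proof of Theorem 2

Let $p=1-U(z^Q)V(z)$ with $V(z)=\sum_{q=1}^Qv_qz^q$, and put

$$h(x)=\operatorname{Im}V(\omega x)=\sum_{q=1}^{Q-1}v_q\sin(\pi q/Q)x^q.$$

*Upper bound.* Theorem 1 gives $L(p)\le S+2Q-3$. For a second bound, (S.1) gives $\mathcal C(1,p)(x)=-2U(-x^Q)h(x)$, so $Z(\mathcal C(1,p))\le(S-1)+(Q-2)$. Lemma 3 with $g=1$, $e=0$ and $E\le SQ$ yields $L(p)\le2S+Q-2$. The smaller of the two bounds is the stated value.

*Lower bound.* Let $m=\min(S-1,Q-2)$. Take $v_q=(-1)^{q-1}\epsilon^{q^2}$ and $x_j=\epsilon^{-2j}$, with $\epsilon>0$ small. Since $|v_q|x_j^q=\epsilon^{(q-j)^2-j^2}$, the term $q=j$ dominates at $x_j$. Hence $V(x_j)$ has sign $(-1)^{j-1}$ for $1\le j\le Q$, and so does $h(x_j)$ for $1\le j\le Q-1$. In particular, $V$ has $Q-1$ positive zeros.

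Put $U(w)=\prod_{j=2}^{m+1}(w+x_j^Q)$. Then $U(0)>0$, and $U'(-x_j^Q)$ has sign $(-1)^j$ for $2\le j\le m+1$. For small $\eta>0$, consider $p=1-U(z^Q)V(z)/\eta$. Its zeros solve $U(z^Q)V(z)=\eta$, and they include the following slow zeros.

- There are $Q-1$ zeros close to the positive zeros of $V$.
- There is a positive zero close to the origin, because $V(0)=0$ and $U(0)V'(0)>0$.
- There are $m$ conjugate pairs close to the boundary rays, as we now show.

For $2\le j\le m+1$, the point $\omega x_j$ is a simple zero of $U(z^Q)V(z)$. The nearby zero $z$ of $p$ satisfies

$$z^Q=-x_j^Q+\frac{\eta}{U'(-x_j^Q)V(\omega x_j)}+O(\eta^2).$$

The imaginary part of the fraction has the sign of $-U'(-x_j^Q)h(x_j)$, which is positive. Thus $\arg z$ is slightly smaller than $\pi/Q$, so $z$ and $\bar z$ are slow.

We have found $Q+2m$ slow zeros. Now add small multiples of $z^{sQ}V(z)$ for $s=m+1,\dots,S-1$ in turn. By (P1) and (P2), the count rises to at least $Q+2m+(S-1-m)=S+Q-1+m$. Finally, apply (P3). ∎

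### S4. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* (i) The matrix $\mathbf A(z)$ has rank at most $\rho$. Hence $\chi=1+\sum_{m=1}^\rho(-1)^me_m$, where $e_m$ is the sum of its principal minors of size $m$. The Tucker decomposition gives two representations,

$$\mathbf A(z)=\sum_{a=1}^{r_3}u_a(z^Q)\mathbf H_a(z)=\sum_{b=1}^{r_4}\mathbf K_b(z^Q)v_b(z). \tag{S.4}$$

Here $u_a$ and the entries of $\mathbf K_b$ have degree at most $S-1$, while $v_b$ and the entries of $\mathbf H_a$ lie in $\operatorname{span}\{z,\dots,z^Q\}$.

Use the representation with $r$ terms. Since $e_m$ is homogeneous of degree $m$ in the entries of $\mathbf A(z)$, we can collect it by monomials of degree $m$ in the $r$ scalar factors. This writes $e_m$ as a sum of $\binom{m+r-1}m$ products $X(z^Q)Y(z)$, with $\deg X\le m(S-1)$ and $Y\in\operatorname{span}\{z,\dots,z^{mQ}\}$.

Split $Y=\sum_{j=0}^{m-1}z^{jQ}Y_j$ with $Y_j\in\operatorname{span}\{z,\dots,z^Q\}$. Each product becomes $m$ products of the form in (2.2), with calendar degree at most $mS-1\le\rho S-1$. Their total number is

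$$\sum_{m=1}^\rho m\binom{m+r-1}m=r\sum_{m=1}^\rho\binom{m+r-1}r=R.$$

So $\chi\in\mathcal P(R,\rho S,Q)$, and (3.1) applies.

(ii) Let $1-a(z)$ be the stationary polynomial in Theorem 1(ii). Take $\mathbf A(z)=a(z)\operatorname{diag}(c_1,\dots,c_\rho,0,\dots,0)$, with distinct $c_l$ close to $1$. The Tucker ranks are at most $(\rho,\rho,r,r)$, and $\chi=\prod_l(1-c_la)$. Each factor is stationary and has at least $r(S+Q-r)$ simple positive zeros. Different factors have no common zero. ∎

*Proof of Corollary 1.* The discounted response at $\beta$ is $\{\mathbf I_N-\mathbf A(\beta)\}^{-1}$. Let $b(z)$ be any entry of the difference of the two matrix polynomials $\mathbf A(z)$. It vanishes at all the given discount factors. By (S.4), it is a sum of $2r$ products of the form in (2.2), so $1-b/\epsilon\in\mathcal P(2r,S,Q)$ for every $\epsilon\ne0$.

If $b\ne0$, then (P1) and (3.1) give $Z(b)\le L(b-\epsilon)\le B(2r,S,Q)$ for small $\epsilon$. This contradicts the number of discount factors. ∎

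### S5. Proof of Theorem 4

(i) Put $K=B(2r,S,Q)$, and fix $\theta$ and $\gamma\notin\mathbb Z$. The imaginary part of a product of two complex polynomials is a sum of two real products. Therefore $\operatorname{Im}\{e^{-\mathrm i\pi\gamma}p(xe^{\mathrm i\theta})\}$ equals $-\sin\pi\gamma$ times a member of $\mathcal P(2r,S,Q)$.

By (3.1) and Lemma 4, the range of $\varphi_p$ has length at most $K$ on every ray, and $|w_\theta(p)|\le K$. Apply Lemma 1(b) to intervals increasing to $(\alpha,\beta)$, noting that $\delta(p)=\deg p$.

(ii) Write $\int$ for the average over the unit circle, and $\|\cdot\|_\infty$ for the maximum modulus on it. By stationarity, $\log p$ is analytic near the closed unit disc, with $\log p(0)=0$. On the circle, $\operatorname{Im}\log p=\pi\{\varphi_p(1)-\varphi_p(0)\}$ has modulus at most $\pi K$. By Parseval's identity, the real and imaginary parts of $\log p$ have equal mean squares. Hence

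$$\int\log^+|p|\le\pi K. \tag{S.5}$$

We now pass from this average to the maximum. For any nonzero polynomial $g$, Jensen's formula and the inequality $|z-a|\le2\max(1,|a|)$ on the circle give

$$\log\|g\|_\infty\le\int\log|g|+(\deg g)\log2. \tag{S.6}$$

From (2.2), we can write

$$z^{Q-1}p(z)=\sum_{l=1}^mX_l(z^Q)G_l(z),\qquad m\le r+1,\quad\deg X_l\le S,$$

where the $G_l$ have degree less than $Q$ and orthonormal coefficient vectors. Let $\mathbf G=(G_1,\dots,G_m)^\top$ and $\zeta=\omega^2$. For $|z|=1$,

$$\|\mathbf G(z)\|_2\le\sqrt Q,\qquad\sum_{j=0}^{Q-1}\mathbf G(\zeta^jz)\mathbf G(\zeta^jz)^*=Q\,\mathbf I_m.$$

By the Cauchy–Binet formula, the squared moduli of the determinants $\det[\mathbf G(\zeta^{j_1}z),\dots,\mathbf G(\zeta^{j_m}z)]$ with $j_1<\dots<j_m$ sum to $Q^m$. There are at most $Q^m$ of them, so one of them, say $H(z)$, has $\|H\|_\infty\ge1$. As $\deg H\le mQ$, (S.6) gives $\int\log|H|\ge-mQ\log2$.

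The values $X_l(z^Q)$ are unchanged when $z$ is replaced by $\zeta^jz$. Cramer's rule and Hadamard's inequality therefore give

$$|X_l(z^Q)H(z)|\le mQ^{(m-1)/2}\max_{1\le t\le m}|p(\zeta^{j_t}z)|\qquad(|z|=1).$$

Take logarithms, bound the logarithm of the maximum by $\sum_t\log^+|p(\zeta^{j_t}z)|$, and integrate. By (S.5) and (S.6), each nonzero $X_l$ satisfies

$$\log\|X_l\|_\infty\le\log m+\frac{m-1}2\log Q+m\pi K+(mQ+S)\log2.$$

Finally, $\mu_{\max}^{1/2}=\|p\|_\infty\le m\sqrt Q\max_l\|X_l\|_\infty$. Since $m\le r+1$ and $K=2rS+2r(2r+1)Q$, the claim follows. ∎

### S6. Proof of Theorem 5

We use induction on $k$. For $k=1$, $p$ is a polynomial of degree at most $D$ in $z^{Q_1}$, so $Z(p)\le D$.

Let $k\ge2$, and order the periods so that $Q_k$ is the largest. If $Q_k=1$, then $Z(p)\le\deg p\le kD$, which suffices. Otherwise, use the lemmas with $Q=Q_k$, and write

$$p=\sum_{l=1}^rU_l(z^Q)V_l(z),\qquad U_l=f_{lk},\qquad V_l(z)=\prod_{j<k}f_{lj}(z^{Q_j}).$$

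Define $W_m$ and $F_m$ as in Section S2, choosing the order of the $V_l$ as we proceed. By Lemma 2(b),

$$F_m=\sum_{l>m}U_l\big((-1)^mz^Q\big)\,\mathcal C(V_1,\dots,V_m,V_l).$$

If $F_m\ne0$, then $m<r$, and we can renumber the remaining terms so that $W_{m+1}\ne0$. We stop at the first vanishing $F_m$, which occurs after at most $r$ steps.

At each step, apply Lemma 3 with $f=F_m$ and $g=W_{m+1}$. We have $\lfloor E/Q\rfloor-\lceil e/Q\rceil\le\{\delta(F_m)-\delta(W_{m+1})\}/Q$. Together with Lemmas 1(b) and 2(c), this gives

$$Z(F_m)\le|w_{\pi/Q}(W_{m+1})|+Z(W_m)+Z(F_{m+1})+1+\delta(F_m)/Q. \tag{S.7}$$

By Lemma 2(d), $\delta(F_m)\le(m+1)kDQ\le rkDQ$.

For $1\le m\le r$, expanding the determinant writes $W_m$ as a sum of at most $r!$ products. Each product has $k-1$ factors, which are complex polynomials of degree at most $rD$ in $z^{Q_1},\dots,z^{Q_{k-1}}$, respectively. Split each factor into real and imaginary parts. It follows that $W_m$, and every polynomial $\operatorname{Im}\{e^{-\mathrm i\pi\gamma}W_m(\omega x)\}$, lies in $\mathcal S(2^{k-1}r!,k-1,rD)$.

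Put $c'=c(2^{k-1}r!,k-1)$. The induction hypothesis and Lemma 4 bound each of the first two terms on the right of (S.7) by $c'rD$. Therefore

$$Z(F_m)\le Z(F_{m+1})+rD(2c'+k+1).$$

Summing over at most $r$ steps gives $Z(p)\le r^2(2c'+k+1)D=c(r,k)D$. ∎

## References

*A disproof of the τ-conjecture for Newton polygons* (2027). arXiv:2612.49731.

Baranowski, R., Y. Chen, and P. Fryzlewicz (2024). Multiscale autoregression on adaptively detected timescales. arXiv:2412.10920.

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics 43*, 1535–1567.

Binyamini, G. and G. Dor (2011). A uniform version of the Petrov–Khovanskii theorem. arXiv:1108.1846.

Box, G. E. P. and G. M. Jenkins (1970). *Time Series Analysis: Forecasting and Control*. San Francisco: Holden-Day.

Corsi, F. (2009). A simple approximate long-memory model of realized volatility. *Journal of Financial Econometrics 7*, 174–196.

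Dobrowolski, E. and C. Smyth (2017). Mahler measures of polynomials that are sums of a bounded number of monomials. *International Journal of Number Theory 13*, 1603–1610.

Erdős, P. and P. Turán (1950). On the distribution of roots of polynomials. *Annals of Mathematics 51*, 105–119.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. *Journal of Econometrics 14*, 227–238.

Guruswami, V. and S. Kopparty (2016). Explicit subspace designs. *Combinatorica 36*, 161–185.

Hayman, W. K. (1972). Angular value distribution of power series with gaps. *Proceedings of the London Mathematical Society 24*, 590–624.

Hrubeš, P. (2013). On the real τ-conjecture and the distribution of complex roots. *Theory of Computing 9*, 403–411.

Jindal, G., A. Pandey, H. Shukla, and C. Zisopoulos (2019). How many zeros of a random sparse polynomial are real? arXiv:1911.02540.

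Koiran, P., N. Portier, and S. Tavenas (2015). A Wronskian approach to the real τ-conjecture. *Journal of Symbolic Computation 68*, 195–214. Theorem numbers refer to arXiv:1205.1015.

LeBaron, B. (2001). Stochastic volatility as a simple generator of apparent financial power laws and long memory. *Quantitative Finance 1*, 621–631.

Onatski, A. and H. Uhlig (2012). Unit roots in white noise. *Econometric Theory 28*, 485–508.

Petrov, G. S. (1988). The Chebyshev property of elliptic integrals. *Functional Analysis and Its Applications 22*, 72–73.

Roitman, M. and S. Yakovenko (1996). On the number of zeros of analytic functions in a neighborhood of a Fuchsian singular point with real spectrum. *Mathematical Research Letters 3*, 359–371.

Voorhoeve, M. and A. J. van der Poorten (1975). Wronskian determinants and the zeros of certain functions. *Indagationes Mathematicae 37*, 417–424.

Wang, D., Y. Zheng, H. Lian, and G. Li (2022). High-dimensional vector autoregressive time series modeling via tensor decomposition. *Journal of the American Statistical Association 117*, 1338–1356.

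Yuan, H., K. Lu, G. Li, A. T. K. Wan, and Y. Zhou (in press). Heterogeneous autoregressive modeling with flexible cascade structures. *Statistica Sinica*. doi:10.5705/ss.202024.0308.
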